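\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE When can censored observations be discarded?}\\[0.6cm]
\textit{A statistical and computational classification of the error laws\\ in the high-dimensional censored linear model}\\[0.6cm]
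Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the high-dimensional censored linear model with independent errors of unknown law, a linear program attains the LASSO rate. We determine for which error laws this rate remains attainable, over all well-conditioned designs, after the censored observations have been deleted.

The deciding property is whether the error acquires an exactly exponential tail when some independent bounded variable is added to it. If it does not, one polynomial-time estimator, which knows neither the error law nor the design law, attains the LASSO rate. If it does, there are two cases. Either the parameter is not identified, or the rate is still attainable but every statistical query algorithm has complexity at least of order $p^s$, where $p$ is the dimension and $s$ the sparsity. This gap occurs for smooth, symmetric, unimodal errors and for arbitrarily small censoring percentages. Censored observations can thus be statistically dispensable and yet computationally indispensable.
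\end{abstract}

\section{Introduction}

In the censored linear model the response is recorded only if it exceeds a censoring level. For the other units one sees just the covariates and the level. Powell \cite{Powell84} showed how to estimate the regression vector without knowing the error law. M\"uller and van de Geer \cite{MvdG} added an $l_1$-penalty and obtained the LASSO rate in high dimensions. Their simulations contain a finding that their theory does not address: deleting the censored observations and fitting a penalised regression to the rest works almost as well. So what are the censored observations worth? Can one always delete them and, with a suitable estimator, lose only a constant factor?

After the deletion one faces a truncated regression problem. In fixed dimension there are rank estimators \cite{BCY,LY}, trimmed estimators for symmetric unimodal errors \cite{Powell86}, and pairwise difference estimators for log-concave errors \cite{HP}. They are defined by non-convex problems. It is also well known that exponential errors destroy identification. Polynomial-time algorithms begin with \cite{DGTZ}. They now cover sparse vectors \cite{DRZ}, unknown error variance \cite{DSYZ} and unknown truncation sets \cite{LMZ,KMKC}. All five papers assume Gaussian errors.

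We answer the question for every Lipschitz error density whose support is unbounded above. Say that the error has a \emph{hidden exponential tail} if adding some independent bounded variable makes its upper tail exactly exponential. We show that this is the only obstruction. Without it, the LASSO rate is attained in polynomial time, with no assumption of symmetry, unimodality, log-concavity or finite moments. With it, estimation is either impossible or, for statistical query algorithms, about as costly as a search over all supports.

The link between the two sides is the convolution equation in Lemma \ref{L:balance}. If it has no solution, a separation argument gives a score that points towards the true parameter from everywhere in a large ball. If it has a solution, we can construct designs in which no proper subset of the active covariates says anything about the response. A failure of first-order methods therefore implies a failure of methods of every fixed order.

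Several tools are borrowed. The separation argument is close to the construction of identification functions in \cite{SPWZ}. Its duality with moment matching is familiar from learning under Gaussian designs \cite{DKKTZ,DPLB}. The iteration is of the kind used in \cite{KKKS}, and the selection step follows the minimum distance idea of \cite{Yatracos}. Trimming residuals at a common level goes back to \cite{BCY}. The lower bound ends with the orthogonality argument of \cite{BFJKMR}, and oscillating noise is also the source of hardness in \cite{BRST}.

Section \ref{S:model} introduces the model, the assumptions and the estimator. The results are stated in Section \ref{S:results} and proved in Section \ref{S:proofs}. Section \ref{S:concl} concludes.

\section{Model description and notation}\label{S:model}

Let $(x,c)\in\R^p\times\R$ have law $Q$, where $x$ is a row vector and $p\ge2$. Let $\eps$ be independent of $(x,c)$, with density $f$ and survival function $\bar F$. The response is
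\begin{equation}\label{model}
y=\max\{c,\;x\beta^0+\eps\}.
\end{equation}
Neither $Q$ nor $f$ is known. We do not centre the error, so an intercept is regarded as part of $\eps$.

A \textbf{complete sample} consists of $2n$ independent copies of $(x,c,y)$. A \textbf{restricted sample} consists of $2n$ independent draws from the conditional law $P$ of $(x,c,y)$ given $y>c$.

\subsection*{Notation}
The symbols $\PP$ and $\E$ refer to model \eqref{model} before deletion, and $P[\cdot]$ is the expectation under $P$. We write
\[
T:=c-x\beta^0,\qquad \lambda:=\sqrt{\frac{\log(np)}{n}},\qquad \delta:=\sqrt{s}\,\lambda .
\]
Unless stated otherwise, $C$ and $\gamma$ are positive constants that depend only on $f$ and on the constant $K\ge1$ below. They may change from line to line.

\subsection*{Model Assumptions}

\begin{condition}[Error assumptions]\label{C:error}
The density $f$ is Lipschitz, and $\bar F(t)>0$ for all $t$.
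\end{condition}

\begin{condition}[Design condition]\label{C:design}
For all $j$ and all unit vectors $v$,
\[
\E\exp(x_j^2/K^2)\le2,\qquad \E(xv)^4\le K^4,\qquad \operatorname{Var}(xv)\ge K^{-2}.
\]
\end{condition}
The covariates may be dependent, skewed or discrete.

\begin{condition}[Sparsity]\label{C:sparse}
$\|\beta^0\|_2\le K$, and $\beta^0$ has at most $s$ non-zero entries, where $s\ge1$.
\end{condition}

\begin{condition}[Censoring level]\label{C:level}
$|T|\le K$ almost surely.
\end{condition}
The level may depend on $x$, and the conditional median of the response may be censored for every unit. Corollary \ref{Cor} allows unbounded $T$.

\begin{definition}
The density $f$ has a \textbf{hidden exponential tail} if there is a bounded random variable $\eta$, independent of $\eps$, such that $\eps+\eta$ has density $Ae^{-\theta t}$ on some half-line $(a,\infty)$, with $A,\theta>0$.

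It has a \textbf{geometric tail} if there are $h,\varrho>0$ and $a$ such that $f(t+h)=\varrho f(t)$ for all $t>a$.
\end{definition}

A geometric tail is a hidden exponential tail. Indeed, $\varrho=e^{-\theta h}$ for some $\theta>0$, and $e^{\theta t}f(t)$ is then eventually $h$-periodic. So we can take $\eta$ with density proportional to $e^{-\theta t}$ on $[0,h]$.

The converse is false. Suppose that, for some $a\ge0$,
\begin{equation}\label{example}
f(t)\propto e^{-t}\big(1+e^{-t}\cos\pi t\big),\qquad t>a .
\end{equation}
This tail is not geometric, because $e^tf(t)$ has a positive limit without being eventually constant. But adding $\eta\in\{0,1\}$ with $\PP(\eta=1)=e^{-2}\PP(\eta=0)$ cancels the oscillating term. For large $a$, such an $f$ can be chosen smooth, symmetric and unimodal.

\subsection*{The estimator}

Let $\cW$ be the set of compactly supported, continuous, piecewise linear functions on $\R$ with rational knots and rational values at the knots. A pair $(w,\varphi)$ from $\cW$ is \emph{ordered} if, for some $a$, $w$ is supported in $(-\infty,a]$ and $\varphi$ in $[a,\infty)$.

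A \emph{score} is a finite sum $g(t,u)=\sum_k w_k(t)\varphi_k(u)$ with $w_k,\varphi_k\in\cW$, and $\cG$ is the set of scores. A \emph{test} is a quadruple $(A,w,\varphi,\chi)$ of members of $\cW$, each bounded by $1$ and $1$-Lipschitz, such that $(w,\varphi)$ and $(w,\chi)$ are ordered. We enumerate scores and tests by the length of their binary descriptions.

\medskip\noindent\textbf{Step 1: a list of candidates.} Put $z_i=(1,x_i)$ and
\[
F_g(b):=\frac1n\sum_{i=1}^n z_i^\top g(c_i-z_ib,\;y_i-z_ib),\qquad b\in\R^{p+1}.
\]
Let $\Pi_\rho$ be the Euclidean projection onto $\{\|b\|_1\le\rho\}$. For all $g,h$ among the first $n$ scores and all $\rho\in\{1/n,2/n,\dots,n\}$, start at $b=0$ and perform $n^2p$ steps
\begin{equation}\label{step}
b\leftarrow\Pi_\rho\Big(b+\frac{F_g(b)}{np}\Big).
\end{equation}
Then perform $n^2p$ further steps with $h$ in place of $g$, and drop the intercept coordinate. The list $\cL\subset\R^p$ consists of $0$ and of all results with $l_2$-norm at most $2K$.

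\medskip\noindent\textbf{Step 2: selection.} Let $(A,w,\varphi,\chi)$ be the $j$-th test. With $t=c-x\beta$ and $u=y-x\beta$, define
\[
\Delta_j(\beta,v):=P[A(xv)w(t)\varphi(u)]\,P[w(t)\chi(u)]-P[A(xv)w(t)\chi(u)]\,P[w(t)\varphi(u)].
\]
Let $\hat\Delta_j$ be the same expression with averages over the last $n$ observations in place of $P$. The estimator is
\begin{equation}\label{estimator}
\hat\beta:=\operatorname*{arg\,min}_{\beta\in\cL}\ \max_{\beta'\in\cL\setminus\{\beta\}}\ \max_{j\le n}\ \Big|\hat\Delta_j\Big(\beta,\frac{\beta'-\beta}{\|\beta'-\beta\|_2}\Big)\Big| .
\end{equation}
It depends only on the restricted sample and on $K$. It takes $(np)^{O(1)}$ arithmetic operations, where the exponent is an absolute constant.

\section{Results}\label{S:results}

A \emph{statistical query algorithm} \cite{Kearns} with $q$ queries of tolerance $\tau$ adaptively chooses $q$ functions $\psi(x,c,y)\in[-1,1]$. For each it receives an arbitrary number within $\tau$ of $P[\psi]$. It may be randomised. Tolerance $\tau$ corresponds to averaging over about $\tau^{-2}$ observations.

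\begin{theorem}\label{Main}
Assume Conditions \ref{C:error}--\ref{C:level}, and suppose that only a restricted sample is available.
\begin{enumerate}
\item[(a)] Suppose that $f$ has no hidden exponential tail. If $\delta\le1/C$, then with probability at least $1-1/p$ the polynomial-time estimator \eqref{estimator} satisfies
\begin{equation}\label{rate}
\|\hat\beta-\beta^0\|_2\le C\sqrt{\frac{s\log(np)}{n}} .
\end{equation}

\item[(b)] Suppose that $f$ has a hidden exponential tail but no geometric tail. Then the guarantee in (a) is attained by an exhaustive search.

However, for all $s\ge1$ and $\pi_0\in(0,1)$ there are $K$ and $\gamma>0$, depending on $(f,s,\pi_0)$, such that the following holds for all $p>s$. Suppose that a statistical query algorithm has $l_2$-error at most $1/2$, with probability at least $2/3$, whenever Conditions \ref{C:design}--\ref{C:level} hold and $\PP(y=c)\le\pi_0$. Then, even if it knows $f$,
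\begin{equation}\label{sq}
q\,\tau^{-2}\ge\gamma\,p^{s}.
\end{equation}

\item[(c)] Suppose that $f$ has a geometric tail. Then, for $K$ large enough, there are two admissible pairs $(Q,\beta^0)$ with different $\beta^0$ and the same law $P$.
\end{enumerate}
\end{theorem}

\begin{remark}[Rates]
By \eqref{rate}, the mean squared error of the linear predictor is $O(s\log(np)/n)$. Keeping the $s$ largest entries of $\hat\beta$ gives $l_1$-error $O(s\lambda)$. For $p\ge n$ these are the orders obtained in \cite{MvdG} from the complete sample. Up to the argument of the logarithm, \eqref{rate} is the minimax rate for uncensored data with Gaussian errors \cite{RWY}. In (b), for fixed $s$, a sample of size $O(\log p)$ is enough statistically.
\end{remark}

With the censored observations at hand, the three cases cannot be told apart by their difficulty. Write $u_i(\beta)=y_i-x_i\beta$ and $i'=n+i$, and let $\tilde\beta$ minimise
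\[
\frac1n\sum_{i=1}^n\Big[\one\{y_i>c_i\}\big(u_i(\beta)-u_{i'}(\beta)\big)_++\one\{y_{i'}>c_{i'}\}\big(u_{i'}(\beta)-u_i(\beta)\big)_+\Big]+2C_1\lambda\|\beta\|_1 .
\]
This is a linear program. The loss is that of \cite{HP,FR}, and $l_1$-penalised pairwise difference estimators are studied in \cite{PX}. We include the following standard bound so that the comparison is made under identical conditions.

\begin{proposition}\label{P:complete}
Assume Conditions \ref{C:error}--\ref{C:level}. For a suitable $C_1$ depending only on $K$, and for every $f$, the estimator $\tilde\beta$ computed from a complete sample satisfies the guarantee in Theorem \ref{Main}(a).
\end{proposition}

Case (a) is usually easy to recognise.

\begin{corollary}\label{Cor}
Suppose that, for each $\theta>0$, the function $e^{\theta t}\bar F(t)$ is strictly monotone on $\R$ or fails to be bounded away from $0$ and $\infty$ on $[0,\infty)$. Then the conclusion of Theorem \ref{Main}(a) holds, even if Condition \ref{C:level} is replaced by $\E\exp(T^2/K^2)\le2$.
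\end{corollary}

This covers normal, logistic, Student, Cauchy and log-normal errors, and all finite normal mixtures. It also covers Gaussian covariates with Gaussian censoring levels, as simulated in \cite{MvdG}.

For the law \eqref{example} the hardness is not limited to statistical queries. In the \emph{noisy sparse parity problem} one observes independent pairs $(\sigma,\ell)$. Here $\sigma$ is uniform on $\{\pm1\}^p$, and $\ell\in\{\pm1\}$ has $\E[\ell\mid\sigma]=\frac12\prod_{j\in J}\sigma_j$. The task is to find the set $J$, of size $s$. The known algorithms need time $p^{\Omega(s)}$ (see \cite{Valiant}), and it is widely conjectured that time $C(s)p^{O(1)}$ is impossible.

\begin{proposition}\label{P:parity}
Let $f$ satisfy \eqref{example} and Condition \ref{C:error}. In $O(p)$ operations, a noisy parity observation can be turned into an exact draw from $P$, for a model with $\beta^0=\one_J$ that satisfies Conditions \ref{C:design}--\ref{C:level} with $K=K(f,s)$. Under the conjecture, therefore, no polynomial-time estimator has the guarantee of Theorem \ref{Main}(a) for this $f$ and all $K$.
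\end{proposition}

\begin{remark}[Unobserved censoring levels]\label{R:unobs}
Suppose that $|x\beta^0|\le K/2$ and $c\le K/2$. Then $c$ need not be recorded, and it may depend on $\eps$ in any way. If only the uncensored pairs $(x,y)$ are kept, those with $y>K/2$ form a restricted sample with constant level $K/2$. Their expected share is at least $\bar F(K)$. If all pairs $(x,y)$ are kept, without any indication of which are censored, then replacing $y$ by $\max\{y,K/2\}$ gives a complete sample.
\end{remark}

\section{Proofs}\label{S:proofs}

\subsubsection*{Preliminary remarks and lemmas}

Since $\E T^2\le K^2$, we have $\alpha:=\PP(y>c)=\E\bar F(T)\ge\frac34\bar F(2K)$. Hence $T$ and the $x_j$ are sub-Gaussian under $P$ as well, with constant $C$. For $z=(1,x)$ and $v\in\R^{p+1}$, Condition \ref{C:design} gives
\begin{equation}\label{moments}
\E(zv)^2\ge\gamma\|v\|_2^2,\qquad \E(zv)^4\le C\|v\|_2^4 .
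\end{equation}

For $\varphi\in\cW$ put $M_\varphi(d):=\E\varphi(\eps+d)$. Its derivative $M_\varphi'(d)=\int\varphi'(u)f(u-d)\,du$ is bounded and Lipschitz. If $(w,\varphi)$ is ordered, then $w(T+d)\varphi(\eps+d)\ne0$ forces $\eps>T$. So, for any functions $B$ and $d$ of $(x,c)$ with $B$ integrable,
\begin{equation}\label{trim}
P[B\,w(T+d)\varphi(\eps+d)]=\alpha^{-1}\E[B\,w(T+d)M_\varphi(d)] .
\end{equation}

\begin{lemma}[Convolution equation]\label{L:balance}
Let $D$ be a bounded random variable, not almost surely zero, such that
\begin{equation}\label{balance}
\E[Df(u-D)]=0\qquad\text{for all }u>a .
\end{equation}
Then $f$ has a hidden exponential tail. If $D$ is only sub-Gaussian, the same holds with a sub-Gaussian $\eta$ in place of a bounded one.
\end{lemma}

\begin{proof}
Integrating \eqref{balance} gives $\E[D\bar F(a-D)]=0$, so $D$ takes both signs. Hence $\theta\mapsto\E[De^{\theta D}]$ increases continuously from $-\infty$ to $\infty$. Let $\theta$ be its zero, and put
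\[
k(t):=e^{-\theta t}\,\E[De^{\theta D};D>t]=-e^{-\theta t}\,\E[De^{\theta D};D\le t].
\]
The first form shows that $k\ge0$ on $[0,\infty)$, and the second that $k\ge0$ on $(-\infty,0)$. The function $k$ is positive near $0$. It has bounded support if $D$ is bounded, and Gaussian decay if $D$ is sub-Gaussian. Let $\eta$ have density proportional to $k$.

In the sense of distributions, $k'+\theta k=-t\,\nu(dt)$, where $\nu$ is the law of $D$. By \eqref{balance}, $(k*f)'+\theta\,(k*f)=0$ on $(a,\infty)$. Thus $\eps+\eta$ has density $Ae^{-\theta t}$ there. Finally $A>0$ because $\bar F>0$, and $\theta>0$ because a density is integrable.
\end{proof}

\begin{lemma}\label{L:wronski}
Suppose that $f$ has no geometric tail. For every $a$ there are $\varphi,\chi\in\cW$, supported in $[a,\infty)$, with $M_\chi(0)>0$ and
\[
W(\varphi,\chi):=M_\varphi'(0)M_\chi(0)-M_\chi'(0)M_\varphi(0)\neq0 .
\]
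\end{lemma}

\begin{proof}
Since $\bar F(a)>0$, we can fix $\chi$ with $M_\chi(0)>0$. Put $\theta=M_\chi'(0)/M_\chi(0)$. If $W(\varphi,\chi)=0$ for all $\varphi$ supported in $[a,\infty)$, integration by parts gives $\int\varphi\,(f'+\theta f)=0$ for all of them. Then $f$ is exponential on $(a,\infty)$, and so has a geometric tail.
\end{proof}

For a number $\mu$, to be fixed in the next lemma, put $b^0:=(\mu,\beta^0)$ and
\[
\Gamma_g(b):=P\big[z(b^0-b)\,g(c-zb,\,y-zb)\big].
\]
This is the expectation of $\langle F_g(b),b^0-b\rangle$. With $d=z(b^0-b)$, the arguments of $g$ are $T-\mu+d$ and $\eps-\mu+d$.

\begin{lemma}[Local score]\label{L:local}
Suppose that $f$ has no geometric tail. There are $\mu\in[-1,1]$, $h\in\cG$ and $r_0\in(0,1/2]$, depending only on $(f,K)$, such that
\[
\Gamma_h(b)\ge\gamma\|b-b^0\|_2^2\qquad\text{whenever }\|b-b^0\|_2\le2r_0 .
\]
\end{lemma}

\begin{proof}
Let $a$ be a large integer. Let $w\in\cW$ take values in $[0,1]$, equal $1$ on $[-a+1,a-1]$ and vanish outside $[-a,a]$. By \eqref{moments} and the Cauchy--Schwarz and Chebyshev inequalities, we can choose $a$ so that
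\[
\E[(zv)^2w(T-\mu)]\ge\gamma\|v\|_2^2\qquad\text{for all }v\text{ and all }|\mu|\le1 .
\]

Take $\varphi,\chi$ from Lemma \ref{L:wronski}. For $\kappa=M_\varphi(0)/M_\chi(0)$, the function $M_{\varphi-\kappa\chi}$ has a simple zero at $0$. By the implicit function theorem, it has a simple zero $-\mu\in[-1,1]$ for some nearby rational $\kappa$. For this $\kappa$ put $\varphi_0=\pm(\varphi-\kappa\chi)\in\cW$, with the sign that makes $m:=M'_{\varphi_0}(-\mu)$ positive. Let $h(t,u)=w(t)\varphi_0(u)$.

The functions $w$, $M_{\varphi_0}$ and $M'_{\varphi_0}$ are Lipschitz, so
\[
|w(T-\mu+d)M_{\varphi_0}(d-\mu)-m\,w(T-\mu)\,d|\le Cd^2 .
\]
By \eqref{trim} and \eqref{moments}, $\alpha\Gamma_h(b)\ge\gamma\|b-b^0\|_2^2-C\|b-b^0\|_2^3$. The claim follows for small $r_0$.
\end{proof}

From now on $\mu$, $h$ and $r_0$ are as in this lemma, and $R:=K+1\ge\|b^0\|_2$.

\begin{lemma}[Global score]\label{L:global}
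Suppose that $f$ has no hidden exponential tail. There is $g\in\cG$, depending only on $(f,K)$, such that
\[
\Gamma_g(b)\ge\gamma\qquad\text{whenever }r_0\le\|b-b^0\|_2\le R .
\]
\end{lemma}

\begin{proof}
Let $\cN$ be the set of all laws $\nu$ of a pair $(T,d)$ such that $T$ satisfies Condition \ref{C:level}, $\E_\nu d^2\ge\gamma r_0^2$ and $\E_\nu d^4\le CR^4$, with the constants of \eqref{moments}. This set is convex. It is weakly compact, since it is tight and $d^2$ is uniformly integrable. With $t=T-\mu+d$, put
\[
\Lambda(\nu,g):=\E_\nu\Big[d\int_t^\infty g(t,u)f(u+\mu-d)\,du\Big].
\]
This is affine and continuous in $\nu\in\cN$, and linear in $g$. For $b$ as in the statement, $\alpha\Gamma_g(b)=\Lambda(\nu,g)$ for some $\nu\in\cN$.

We claim that no $\nu\in\cN$ has $\Lambda(\nu,g)=0$ for all $g\in\cG$. Suppose that one does. Finite signed measures on $\R^2$ are determined by their integrals against $\cG$. Hence, for almost every $t$,
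\[
\E_\nu[d\,f(u+\mu-d)\mid t]=0
\]
for almost every $u>t$, and by continuity for every $u>t$. Since $\E_\nu d^2>0$, there is such a $t$ for which the conditional law of $d$ is not concentrated at $0$. This law has bounded support, because $d=t+\mu-T$. Lemma \ref{L:balance} now contradicts the assumption on $f$.

By compactness there are scores $g_1,\dots,g_k$ such that $(\Lambda(\nu,g_j))_{j\le k}\ne0$ for all $\nu\in\cN$. These vectors form a compact convex subset of $\R^k$ that avoids the origin. So some linear form is bounded below on it by a positive constant, and its coefficients $a_j$ may be taken rational. Put $g=\sum_ja_jg_j$.
\end{proof}

The next lemma uses contraction and peeling in the same way as \cite{MvdG,BvdG}.

\begin{lemma}[Concentration inequality]\label{L:conc}
Let $(z_i,L_i,\psi_i)$, $i\le n$, be i.i.d., where $z_i$ has at most $p+1$ entries and $\psi_i:\R\to\R$ is $L_i$-Lipschitz with $\psi_i(0)=0$. Suppose that $\E\exp(|L_iz_{ij}|/B)\le2$ for all $j$, and that $\lambda\le1$. With probability at least $1-1/(10p)$, for all $\|v\|_1\le2n$,
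\[
\Big|\frac1n\sum_{i=1}^n\psi_i(z_iv)-\E\psi_1(z_1v)\Big|\le C_0B\lambda\,(\|v\|_1+1/n),
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $Z_M$ be the supremum of the left side over $\|v\|_1\le M$, and let $\sigma_i$ be independent random signs. Put $k=10\log(np)$. Symmetrisation, the contraction inequality \cite[Theorem 4.12]{LT} and Bernstein's inequality give, with an absolute constant $C'$,
\[
\|Z_M\|_{L_k}\le4M\Big\|\max_j\Big|\frac1n\sum_i\sigma_iL_iz_{ij}\Big|\Big\|_{L_k}\le C'MB\,(p+1)^{1/k}\Big(\sqrt{\frac kn}+\frac kn\Big).
\]
By Markov's inequality, $Z_M\le C_0BM\lambda/2$ with probability at least $1-(np)^{-10}$. Take a union bound over $M=2^j/n$ for $0\le j\le\lceil\log_2(2n^2)\rceil$.
\end{proof}

\begin{lemma}[A good candidate]\label{L:list}
Suppose that $f$ has no hidden exponential tail and that $\delta\le1/C$. With probability at least $1-1/(2p)$, the list $\cL$ contains a vector within $l_2$-distance $C\delta$ of $\beta^0$.
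\end{lemma}

\begin{proof}
A small $\delta$ forces a large $n$. So we may assume that $\delta^2\ge1/n$, and that the scores $g,h$ of Lemmas \ref{L:global} and \ref{L:local} are among the first $n$. Consider the run with these scores and with $\|b^0\|_1\le\rho\le\|b^0\|_1+1/n$. If $\|b\|_1\le\rho$, then $v=b^0-b$ satisfies
\[
\|v\|_1\le2\sqrt{s+1}\,\|v\|_2+1/n .
\]

The map $d\mapsto d\,g(T_i-\mu+d,\eps_i-\mu+d)$ vanishes unless $|d|\le C+|T_i|$. It is therefore Lipschitz with constant $L_i=C(1+|T_i|)$, and $L_iz_{ij}$ is sub-exponential. The same is true for $h$. Apply Lemma \ref{L:conc} to both, and Bernstein's inequality to the averages of $z_{ij}^2$. With probability at least $1-1/(2p)$ we obtain, for all $\|b\|_1\le\rho$,
\[
|\langle F_g(b),v\rangle-\Gamma_g(b)|\le C(\delta\|v\|_2+\delta^2),\qquad\|F_g(b)\|_2^2\le C_2\,p,
\]
and likewise for $h$. Choose first $C_3\ge1$ large and then $\delta$ small, with $C_3\delta\le r_0$. Lemmas \ref{L:global} and \ref{L:local} give
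\begin{equation}\label{drift}
\langle F(b),v\rangle\ge\frac{C_2+R^2}{n}\qquad\text{if}\quad
\begin{cases}F=F_g\text{ and } r_0\le\|v\|_2\le R,\text{ or}\\ F=F_h\text{ and } C_3\delta\le\|v\|_2\le2r_0.\end{cases}
\end{equation}

Since $\|b^0\|_1\le\rho$, one step \eqref{step} changes $v$ into a vector $v^+$ with
\[
\|v^+\|_2^2\le\|v\|_2^2-\frac{2\langle F(b),v\rangle}{np}+\frac{C_2}{n^2p},\qquad\|v^+-v\|_2\le\frac{\sqrt{C_2}}{n}\le\delta .
\]
In the relevant shell of \eqref{drift}, each step lowers $\|v\|_2^2$ by more than $R^2/(n^2p)$. An iterate that starts within the outer radius thus reaches the inner radius within $n^2p$ steps. Afterwards $\|v\|_2$ never exceeds twice the inner radius.

The first phase starts with $\|v\|_2\le R$, so it ends with $\|v\|_2\le2r_0$. The second phase then ends with $\|v\|_2\le2C_3\delta\le K$. The resulting candidate has norm at most $2K$, and so belongs to $\cL$.
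\end{proof}

\begin{lemma}[Identification]\label{L:ident}
Let $r=\|\beta-\beta^0\|_2\le3K$. For all $j$, $v$ and $\tilde v$,
\begin{equation}\label{upper}
|\Delta_j(\beta,v)|\le Cr,\qquad|\Delta_j(\beta,v)-\Delta_j(\beta,\tilde v)|\le Cr\|v-\tilde v\|_2 .
\end{equation}
If $f$ has no geometric tail, there is $m=m(f,K)$ such that, for $r>0$,
\begin{equation}\label{lower}
\max_{j\le m}\big|\Delta_j\big(\beta,(\beta^0-\beta)/r\big)\big|\ge\gamma r .
\end{equation}
\end{lemma}

\begin{proof}
For $r=0$, \eqref{trim} gives $\Delta_j=0$. For $r>0$ put $\xi=x(\beta^0-\beta)/r$, and let $(\xi',T')$ be an independent copy of $(\xi,T)$. By \eqref{trim},
\begin{equation}\label{Psi}
\frac{\alpha^2}{r}\Delta_j(\beta,v)=\E\big[A(xv)\,w(T+r\xi)\,w(T'+r\xi')\,H_r(\xi,\xi')\big],
\end{equation}
where
\[
H_r(\xi,\xi'):=\frac{M_\varphi(r\xi)M_\chi(r\xi')-M_\chi(r\xi)M_\varphi(r\xi')}{r}.
\]
We have $|H_r|\le2|\xi-\xi'|$, which proves \eqref{upper}. Moreover, $H_r$ extends continuously to $r=0$ by $H_0=(\xi-\xi')W(\varphi,\chi)$.

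For $v=(\beta^0-\beta)/r$ we have $xv=\xi$. The right side of \eqref{Psi} is then a function $\Psi_j(r,\nu)$ of $r$ and of the law $\nu$ of $(\xi,T)$. It is continuous on the compact set given by
\[
0\le r\le3K,\qquad\E_\nu\xi^4\le K^4,\qquad\operatorname{Var}_\nu\xi\ge K^{-2},\qquad\E_\nu T^2\le K^2 .
\]
To prove \eqref{lower}, it is therefore enough to show that the $\Psi_j$ have no common zero.

Suppose that $(r,\nu)$ is a common zero. By rescaling, we may ignore the normalisation of the tests. Since $\xi$ is not constant, we can choose $w\ge0$ such that the measure $\nu_w(B):=\E_\nu[w(T+r\xi);\xi\in B]$ has at least two support points. Let $a$ be the right end of the support of $w$. As $A$ is arbitrary,
\[
\int H_r(\xi,\xi')\,\nu_w(d\xi')=0
\]
for all $\xi$ in the support of $\nu_w$ and all $\varphi,\chi\in\cW$ supported in $[a,\infty)$.

If $r=0$, this gives $W(\varphi,\chi)=0$ for all such pairs, contradicting Lemma \ref{L:wronski}. If $r>0$, fix $\chi$ with $\int M_\chi(r\xi')\nu_w(d\xi')>0$ and vary $\varphi$. We find numbers $k(\xi)$ with
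\[
f(u-r\xi)=k(\xi)\int f(u-r\xi')\,\nu_w(d\xi'),\qquad u>a .
\]
They are positive because $\bar F>0$. Comparing two support points $\xi$ shows that $f$ has a geometric tail, a contradiction.
\end{proof}

\begin{lemma}[Selection]\label{L:select}
Suppose that $f$ has no geometric tail and that $n\ge m$. Let $\cL$ be any finite subset of $\{\|\beta\|_2\le2K\}$ that is independent of the last $n$ observations. With probability at least $1-1/(2p)$, the rule \eqref{estimator} gives
\[
\|\hat\beta-\beta^0\|_2\le C\Big(\min_{\beta\in\cL}\|\beta-\beta^0\|_2+\sqrt{\frac{\log(np|\cL|)}{n}}\Big).
\]
\end{lemma}

\begin{proof}
The rule involves at most $4n|\cL|^2$ averages of functions bounded by $1$. By Hoeffding's inequality, with the stated probability all the $\hat\Delta_j$ in \eqref{estimator} are within $\zeta:=C\sqrt{\log(np|\cL|)/n}$ of the corresponding $\Delta_j$.

Let $\beta^*\in\cL$ be closest to $\beta^0$, at distance $r^*$, and put $r=\|\hat\beta-\beta^0\|_2$. We may assume that $r>r^*$. By \eqref{upper}, the criterion in \eqref{estimator} is at most $Cr^*+\zeta$ at $\beta^*$. The unit vectors pointing from $\hat\beta$ to $\beta^*$ and to $\beta^0$ differ by at most $2r^*/r$. By \eqref{upper} and \eqref{lower}, the criterion is thus at least $\gamma r-Cr^*-\zeta$ at $\hat\beta$. Since $\hat\beta$ is a minimiser, $r\le C(r^*+\zeta)$.
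\end{proof}

\subsubsection*{Proofs of the results}

\begin{proof}[Proof of Theorem \ref{Main}]
\textbf{Part (a).} Combine Lemmas \ref{L:list} and \ref{L:select}, using $|\cL|\le n^4+1$.

\medskip\noindent\textbf{Part (b), upper bound.} Apply Lemma \ref{L:select} to a $1/n$-net of the $s$-sparse vectors of norm at most $K$. There is such a net with $\log|\cL|\le Cs\log(np)$.

\medskip\noindent\textbf{Part (b), lower bound.} Let $\eps+\eta$ have density $Ae^{-\theta t}$ on $(a,\infty)$. Let $\kappa$ be the law of $\eta$, and put $Z=\E e^{\theta\eta}$ and $\kappa_\theta(du)=e^{\theta u}\kappa(du)/Z$. Adding to $\eta$ an independent bounded variable or a constant changes only $A$ and $a$. So we may assume that $\kappa_\theta$ is non-degenerate and has mean zero. Let $|\eta|\le B$. The function $G(t):=Ze^{\theta t}f(t)/A$ satisfies
\begin{equation}\label{meanone}
\int G(t-u)\,\kappa_\theta(du)=1,\qquad t>a .
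\end{equation}

For $J\subset\{1,\dots,p\}$ with $|J|=s$, take $\beta^0=\one_J$ and a constant level $c=c_0\ge a+sB$. Let the covariates be independent, with law $\kappa$ for $j\in J$ and law $\kappa_\theta$ otherwise. They are bounded, their variances are bounded below, and $\|\E x\|_2\le B\sqrt s$. So Conditions \ref{C:design}--\ref{C:level} hold with a constant $K$ that does not depend on $p$.

Call the restricted law $P_J$. Let $P_0$ be the law under which $c=c_0$, the $x_j$ are i.i.d.\ with law $\kappa_\theta$, and $y-c_0$ is independent of them and exponential with rate $\theta$. Then $dP_J/dP_0$ is proportional to
\[
L_J:=G\Big(y-\sum_{j\in J}x_j\Big).
\]
By \eqref{meanone}, integrating $L_J$ over any one coordinate $x_j$ with $j\in J$ gives $1$. In particular, $dP_J/dP_0=L_J$.

We check that $L_J$ is square integrable. We have $\bar F(t)\le\PP(\eps+\eta>t-B)\le Ce^{-\theta t}$. Since $f$ is Lipschitz, $f(t)^2\le C\bar F(t)$. Hence
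\[
\int_a^\infty e^{\theta t}f(t)^2\,dt\le C\int_a^\infty e^{\theta t/2}f(t)\,dt<\infty ,
\]
and so $P_0[L_J^2]\le V$ for some $V=V(f,s)$.

For $J\ne J'$, integration over a coordinate in $J\setminus J'$ gives $P_0[(L_J-1)(L_{J'}-1)]=0$. By Bessel's inequality, every query $\psi$ satisfies
\begin{equation}\label{bessel}
\sum_J\big(P_J[\psi]-P_0[\psi]\big)^2\le V .
\end{equation}
Answer each query with $P_0[\psi]$ whenever this is allowed, and fix the internal randomness of the algorithm. By \eqref{bessel}, the algorithm returns one and the same vector for all but at most $qV/\tau^2$ sets $J$. That vector is within $1/2$ of at most one $\one_J$. Averaging over $J$ and the internal randomness gives
\[
\frac23\binom ps\le\frac{qV}{\tau^2}+1,
\]
which implies \eqref{sq}.

It remains to make the censoring percentage small. Use the above design with probability $\pi_0/2$. Otherwise put $(x,c)=(0,c_1)$, where $\PP(\eps\le c_1)\le\pi_0/2$. Then $\PP(y=c)\le\pi_0$, and the conditions hold with a larger $K$. The restricted law is $\pi_1P_J+(1-\pi_1)P_*$, where neither $\pi_1$ nor $P_*$ depends on $J$. So \eqref{bessel} still holds with reference law $\pi_1P_0+(1-\pi_1)P_*$, and the argument is unchanged.

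\medskip\noindent\textbf{Part (c).} Let $f(t+h)=\varrho f(t)$ for $t>a$. Take $c=a$ and $x_1\in\{0,1\}$, and let the other covariates be independent random signs. In the first model, $\beta^0=0$ and $\PP(x_1=1)=\PP(x_1=0)$. In the second, $\beta^0=(-h,0,\dots,0)$ and $\varrho\,\PP(x_1=1)=\PP(x_1=0)$. In both models, given $y>c$, the covariate $x_1$ is uniform, and $y$ is independent of $x$ with density $f/\bar F(a)$ on $(a,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:complete}]
Consider one pair of observations, and mark the second by primes. Put $v=\beta-\beta^0$, $d=(x-x')v$ and $U=\max\{T,\eps\}$. The loss of the pair is
\[
\psi(d)=\one\{\eps>T\}(U-U'-d)_++\one\{\eps'>T'\}(U'-U+d)_+ .
\]
It is convex and $1$-Lipschitz. Given the covariates and levels, its expected derivative at $0$ is
\[
\PP\big(\eps'>\max\{T,T',\eps\}\big)-\PP\big(\eps>\max\{T,T',\eps'\}\big)=0 .
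\]
If $T,T'\le a$, the expected derivative at $d>0$ is at least $\PP(a<\eps'<\eps\le\eps'+d)\ge\gamma\min\{d,1\}$. Here we used that $f$ is bounded away from zero on some interval beyond $a$. The case $d<0$ is symmetric. Choose $a=a(K)$ large. By Condition \ref{C:design}, the excess risk is then at least
\[
\gamma\,\E\big[(d^2-|d|^3)\one\{T,T'\le a\}\big]\ge\gamma\|v\|_2^2\qquad\text{for }\|v\|_2\le r_1,
\]
with a constant $r_1>0$.

Apply Lemma \ref{L:conc} to $\psi-\psi(0)$, and let $C_1=C_0B$ be the resulting constant. By convexity, the penalised criterion on the segment from $\beta^0$ to $\tilde\beta$ is at most its value at $\beta^0$. For points of this segment with $\|v\|_2\le r_1$ and $\|v\|_1\le2n$, we obtain
\[
\gamma\|v\|_2^2+C_1\lambda\|v\|_1\le4C_1\delta\|v\|_2+C_1\lambda/n .
\]
Thus $\|v\|_2\le C\delta$ and $\|v\|_1\le Cs\lambda$. For small $\delta$ the segment therefore cannot reach the boundary of that region, and the bounds hold at $\tilde\beta$.
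\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Outside Lemma \ref{L:global}, the proof of (a) used only that $T$ is sub-Gaussian with $\E T^2\le K^2$. In that lemma, define $\cN$ with the new condition on $T$. It is still convex and compact. For almost every $t$, the conditional law of $d=t+\mu-T$ is now sub-Gaussian. By Lemma \ref{L:balance}, it suffices to rule out
\begin{equation}\label{tail}
\E\bar F(t-\eta)=A'e^{-\theta t},\qquad t>a,
\end{equation}
with $A',\theta>0$ and sub-Gaussian $\eta$.

Suppose that \eqref{tail} holds. The bound $\bar F(t)\PP(\eta>-B)\le\PP(\eps+\eta>t-B)$, with $B$ large, gives $\bar F(t)\le Ce^{-\theta t}$ for all $t$. Consequently
\[
A'e^{-\theta t}\le\bar F(t-B)+Ce^{-\theta t}\,\E[e^{\theta\eta};\eta>B],\qquad t>a,
\]
for every $B$. Taking $B$ large shows that $e^{\theta t}\bar F(t)$ is bounded away from $0$ and $\infty$ on $[0,\infty)$. By assumption it is then strictly monotone. So is its mixture $\E[e^{\theta\eta}e^{\theta(t-\eta)}\bar F(t-\eta)]$, which contradicts \eqref{tail}.
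\end{proof}

\begin{proof}[Proof of Proposition \ref{P:parity}]
Use the construction of $P_J$ above with the variable $\eta$ given after \eqref{example}, postponing the centring. Here $\theta=1$, $\kappa_1(\{1\})=e^{-1}\kappa_1(\{0\})$, and $G(t)=1+e^{-t}\cos\pi t$ for $t>a$. Choose $c_0\ge a+s+1$ such that $\int_{c_0}^\infty e^{-2y}\cos(\pi y)\,dy=0$. Put $\omega(0)=1/e$ and $\omega(1)=-1$. Then $\omega$ has mean zero under $\kappa_1$, and
\[
L_J=1+e^{s-y}\cos(\pi y)\prod_{j\in J}\omega(x_j).
\]

Given $(\sigma,\ell)$, draw each $x_j$ independently from $(1+\sigma_j\omega)\,d\kappa_1$. Independently, draw $y$ from
\[
e^{-(y-c_0)}\big(1+2\ell\,e^{s-y}\cos\pi y\big),\qquad y>c_0 .
\]
This is a density by the choice of $c_0$. The joint density of $(x,y)$ with respect to $P_0$ is
\[
\E_\sigma\Big[\prod_{j=1}^p\big(1+\sigma_j\omega(x_j)\big)\Big(1+e^{s-y}\cos(\pi y)\prod_{j\in J}\sigma_j\Big)\Big]=L_J .
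\]
Finally, subtract the mean of $\kappa_1$ from each $x_j$, and $s$ times this mean from $y$ and $c_0$. The result is a restricted observation from an admissible model with $\beta^0=\one_J$. An estimator satisfying \eqref{rate} would recover $J$ by rounding, from $C(s)\log p$ observations.
\end{proof}

\section{Conclusion}\label{S:concl}

The value of the censored observations can be summarised as follows.
\begin{itemize}
\item[-] Without a hidden exponential tail, deleting them leaves the LASSO rate attainable in polynomial time.
\item[-] With such a tail, deleting them can destroy identification, or can turn a linear program into a search over supports. A small censoring percentage gives no protection.
\item[-] Keeping them is always sufficient. In the setting of Remark \ref{R:unobs}, one need not even know which observations they are.
\end{itemize}

The results have three limitations. The classification is over all admissible designs, so a law in case (b) or (c), such as the Laplace law, may be harmless for a particular design. The constants come from compactness and the running time has a high degree, so \eqref{estimator} establishes tractability but is not a practical procedure. Finally, the lower bound in (b) is for statistical query algorithms. For arbitrary algorithms we have proved hardness only for the laws \eqref{example}, and only under the sparse parity conjecture.

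\begin{thebibliography}{99}\small

\bibitem{BCY} P.~K. Bhattacharya, H.~Chernoff and S.~S. Yang. Nonparametric estimation of the slope of a truncated regression. \emph{Ann. Statist.} 11, 1983.

\bibitem{BFJKMR} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.

\bibitem{BRST} J.~Bruna, O.~Regev, M.~J. Song and Y.~Tang. Continuous LWE. \emph{STOC}, 2021.

\bibitem{BvdG} P.~B\"uhlmann and S.~van de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.

\bibitem{DGTZ} C.~Daskalakis, T.~Gouleakis, C.~Tzamos and M.~Zampetakis. Computationally and statistically efficient truncated regression. \emph{COLT}, 2019.

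\bibitem{DRZ} C.~Daskalakis, D.~Rohatgi and M.~Zampetakis. Truncated linear regression in high dimensions. \emph{NeurIPS}, 2020. arXiv:2007.14539.

\bibitem{DSYZ} C.~Daskalakis, P.~Stefanou, R.~Yao and M.~Zampetakis. Efficient truncated linear regression with unknown noise variance. \emph{NeurIPS}, 2021.

\bibitem{DKKTZ} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos and N.~Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. \emph{STOC}, 2022. arXiv:2108.08767.

\bibitem{FR} M.~Fygenson and Y.~Ritov. Monotone estimating equations for censored data. \emph{Ann. Statist.} 22, 1994.

\bibitem{HP} B.~E. Honor\'e and J.~L. Powell. Pairwise difference estimators of censored and truncated regression models. \emph{J. Econometrics} 64, 1994.

\bibitem{KKKS} S.~Kakade, A.~T. Kalai, V.~Kanade and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.

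\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.

\bibitem{KMKC} A.~Kouridakis, A.~Mehrotra, A.~Kalavasis and C.~Caramanis. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534, 2026.

\bibitem{LY} T.~L. Lai and Z.~Ying. Rank regression methods for left-truncated and right-censored data. \emph{Ann. Statist.} 19, 1991.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LMZ} J.~H. Lee, A.~Mehrotra and M.~Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. \emph{FOCS}, 2024. arXiv:2410.01656.

\bibitem{MvdG} P.~M\"uller and S.~van de Geer. Censored linear model in high dimensions. arXiv:1405.0579, 2014.

\bibitem{PX} Z.~Pan and J.~Xie. $\ell_1$-penalized pairwise difference estimation for a high-dimensional censored regression model. \emph{J. Bus. Econom. Statist.} 41, 2023.

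\bibitem{Powell84} J.~L. Powell. Least absolute deviations estimation for the censored regression model. \emph{J. Econometrics} 25, 1984.

\bibitem{Powell86} J.~L. Powell. Symmetrically trimmed least squares estimation for Tobit models. \emph{Econometrica} 54, 1986.

\bibitem{RWY} G.~Raskutti, M.~J. Wainwright and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem{SPWZ} I.~Steinwart, C.~Pasin, R.~Williamson and S.~Zhang. Elicitation and identification of properties. \emph{COLT}, 2014.

\bibitem{Valiant} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM} 62, 2015.

\bibitem{Yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.

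\end{thebibliography}

\end{document}
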